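# When is the Lagrange multiplier test for cross-section independence rate optimal? Detection boundaries in large panels with non normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak a common factor can be and still be detected in a large fixed effects panel with non normal errors. The null hypothesis leaves the error law of each unit free. Under the alternative the squared loadings sum to about $h$. The Lagrange multiplier test and its fourth-power version detect the factor if $h\to\infty$ and miss it if $h\to0$. Our first contribution is a necessary and sufficient condition for this rate to be optimal: the error law must have Hellinger smoothness $3/2$. Finite Fisher information is not sufficient. Our second contribution is the optimal rate for densities that behave like $x^{a-1}$ at an endpoint, $1/2<a<3$. It has three regimes. With $n$ units it is $n^{-1/8}$ for $\chi^2(5)$ errors and, when the slope is known, $n^{-4/3}$ for exponential errors. If the individual effects are also known, these rates become $n^{-1/5}$ and $n^{-2}$. Unknown fixed effects thus cost the best test a power of $n$.

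## 1. Introduction

We study the panel regression with individual effects
$$y_{it}=\mu_i+x_{it}'\beta+\nu_{it},\qquad 1\le i\le n,\quad 1\le t\le T, \tag{1.1}$$
where $\beta$ has fixed dimension $k$, under the simultaneous limit scheme
$$\text{SIM-L:}\qquad T\to\infty,\quad n=n(T),\quad n/T\to c\in(0,\infty).$$
The hypothesis $H_0$ is that the errors of different units are independent. The alternative is the weak factor model
$$H_1:\qquad \nu_{it}=\lambda_if_t+\varepsilon_{it},\qquad \lambda_i=\theta\xi_i,\qquad \theta=\sqrt{h/n}. \tag{1.2}$$
Here $f_t\sim N(0,1)$, $\xi_i\sim U[-\sqrt3,\sqrt3]$ and $\varepsilon_{it}\sim P$ are all independent. This is the dense alternative of Li and Yao (2021).

The standard procedure is the Lagrange multiplier (LM) test of Breusch and Pagan (1980). Pesaran, Ullah and Yamagata (2008) and Baltagi, Feng and Kao (2012) adapted it to large panels with normal errors. Li and Yao (2021) showed that its null limit is the same for all errors with six moments, and proposed a power enhanced test (PET). Later work covers heterogeneous and dynamic panels (Huang, Li and Yao, 2023), sparse alternatives (Feng, Jiang, Liu and Xiong, 2022) and serial correlation (Hounyo, Kao and Kim, 2026).

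Less is known about optimality. For normal errors, tests of LM type have the optimal rate; see Cai and Ma (2013), Onatski, Moreira and Hallin (2013), Leung and Shao (2019) and Hansen, Ploberger and Tong (2026). For a known smooth non normal density, the literature on spiked matrices finds that the detection threshold is divided by the Fisher information (Section 2.3). This suggests that, when the Fisher information is finite, the LM test loses only a constant factor.

Our first aim is to decide exactly when that is true. Theorem 3.1 shows that the LM rate is optimal if and only if
$$H^2\big(\tfrac12(P^{u}+P^{-u}),\,P\big)=O(|u|^3),\qquad u\to0. \tag{R}$$
Here $P^u$ is $P$ shifted by $u$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Condition (R) is strictly stronger than finite Fisher information. It fails for the $\chi^2(5)$ law, one of the three error laws in the simulations of Li and Yao.

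Our second aim is the optimal rate for the classical family in which (R) fails, the densities with a power-law edge. Such errors arise in frontier and auction models (Chernozhukov and Hong, 2004). Theorems 4.1 and 4.2 give the rate with unknown and with known effects, and the two differ by a power of $n$. Juodis and Reese (2022) found that incidental time effects distort the size of a dependence test. Here incidental unit effects limit the power of every test.

Section 2 states the problem and reviews existing tests. Sections 3 and 4 give the main results, and Section 5 applies them to common error laws. Section 6 concludes. The proofs are in the Appendix.

## 2. The testing problem and existing tests

We use the following assumptions. Error means are absorbed in $\mu_i$.

- **(A1)** Under $H_0$ the $\nu_{it}$ are independent over $i$ and $t$, with a law $P_i$ that does not depend on $t$. It may depend on $i,n,T$, subject only to $\operatorname{var}(P_i)\le\bar C$.
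- **(A2)** Under $H_1$ the law $P$ is fixed, has a finite sixth moment, and $0<\operatorname{var}(P)<\bar C$.
- **(A3)** The regressors are non random, $\max_{i,t}|x_{it}|\le Cn^{1/4}$ and $\max_t\sum_i|x_{it}|^2\le Cn$. With $T_0=\lfloor T/2\rfloor$ and $\mathring x_{it}=x_{it}-T_0^{-1}\sum_{s\le T_0}x_{is}$, the matrix $\sum_i\sum_{t\le T_0}\mathring x_{it}\mathring x_{it}'$ has smallest eigenvalue at least $nT/C$.

A sequence of tests is *valid* at level $\alpha$ if the limit superior of its largest rejection probability under $H_0$ is at most $\alpha$. Its *power* is the infimum over $(\mu,\beta)$ of its rejection probability under $H_1$.

A sequence $h=h_n$ is *detectable* if, for every $\alpha$, some valid test has power tending to one. It is *undetectable* if every valid test has limiting power at most $\alpha$.

We write $\lesssim$ and $\asymp$ for bounds up to constants, and $\|\cdot\|_F$ for the Frobenius norm.

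### 2.1. The extended LM test ($LM_e$) and the power enhanced test (PET)

Let $\hat\beta$ be the within estimator and $\hat R$ the correlation matrix of its residuals. The two tests reject for large values of $\operatorname{tr}\hat R^2$ and $\operatorname{tr}\hat R^4$. Li and Yao (2021, Theorems 3.1 and 4.1) show that under the null each trace, after centring alone, has a normal limit. Let $\hat R_0$ denote $\hat R$ computed with $\nu_{it}=\varepsilon_{it}$.

**Proposition 2.1.** *Assume (A2)–(A3) and fix an integer $j\ge2$. Then $\operatorname{tr}\hat R^j-\operatorname{tr}\hat R_0^j$ tends in probability to $0$ if $h\to0$, and to $+\infty$ if $h\to\infty$ with $h=o(n)$.*

Both tests therefore have boundary $h\asymp1$, whatever $P$ is. Baltagi, Kao and Wang (2017) give a finer power analysis for a related sphericity test.

### 2.2. The cross-section dependence test (CD)

The CD test of Pesaran (2004) adds up unsquared correlations. It has little power against (1.2), because the loadings have mean zero. Our optimal tests are nevertheless CD tests, applied to nonlinear transforms of the data.

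Map the data of unit $i$ to a vector $Z_i\in\mathbb R^{T'}$, $T'\ge2$. Let $\tilde Z_i$ be $Z_i$ minus the mean of its coordinates, and put
$$U=\sum_{i\ne j}\langle\tilde Z_i,\tilde Z_j\rangle,\qquad D=\sum_i|\tilde Z_i|^2 .$$
The test $CD(Z)$ rejects when $U>D\{2/(\alpha(T'-1))\}^{1/2}$.

**Lemma 2.1.** *(i) If the $Z_i$ are independent and each has exchangeable coordinates, $CD(Z)$ rejects with probability at most $\alpha$.*

*(ii) Suppose that, given $f=(f_t)$, the $\tilde Z_i$ are i.i.d. with mean $m$ and covariance $\Gamma$, and that $n|m|^2/\|\Gamma\|_F\to\infty$ in probability. Then $U=(1+o_p(1))n^2|m|^2$ and $D/\sqrt{T'}=o_p(n^2|m|^2)$. In particular, the rejection probability tends to one.*

### 2.3. Score tests for a known error density

The role of the Fisher information was identified by Lesieur, Krzakala and Zdeborová (2015) and Perry, Wein, Bandeira and Moitra (2018). Jung, Chung and Lee (2021) treated rectangular matrices.

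The closest results are those of Choo and Lee (2026) and Choo, Han and Lee (2026). For a smooth, positive, symmetric density $p$, they find the limit of the likelihood ratio and an optimal test built from $p'/p$ and $p''/p$. Perry et al. also observe that an atom in a known noise law makes detection easy.

In these papers the null is one known law, so a change in the marginal law counts as evidence. Under (A1) every marginal law is allowed, and power must come from dependence between units.

## 3. A necessary and sufficient condition for rate optimality of the LM test

**Theorem 3.1.** *Assume (A1)–(A3) and the SIM-L scheme.*

*(a) If $P$ satisfies (R), every sequence $h_n\to0$ is undetectable, even when $\mu$ and $\beta$ are known.*

*(b) If $P$ does not satisfy (R), some sequence $h_n\to0$ is detectable along a subsequence of $T$, with $\mu$ and $\beta$ unknown.*

By Proposition 2.1, $LM_e$ and PET are thus rate optimal if and only if (R) holds. No density or shape restriction on $P$ is assumed.

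The exponent 3 can be understood as follows. Write $S_uP=\frac12(P^u+P^{-u})$. After averaging over the sign of its loading, a unit has law $S_{\lambda_if_t}P$ at date $t$. This is a date effect shared by all units. With $n$ units and $T$ dates, it should be visible when $n\sqrt T\,H^2(S_\theta P,P)$ is large. At $h\asymp1$ we have $n\sqrt T\asymp\theta^{-3}$.

Part (a) is proved in two steps. We first show that the signs of the loadings can be redrawn at every date, at a vanishing cost in total variation. The dates are then independent, and we treat each by a Hellinger inequality that needs no moments of the likelihood ratio.

For part (b), let $\phi_\delta$ be the $N(0,\delta^2)$ density, and put
$$q_\delta=P*\phi_\delta,\qquad J(\delta)=\int (q_\delta'')^2/q_\delta .$$
This is a second-order analogue of the smoothed Fisher information used by Gupta, Lee, Price and Valiant (2022).

**Lemma 3.1.** *Condition (R) holds if and only if $\sup_{0<\delta\le1}\delta J(\delta)<\infty$. It implies that $P$ has a density and that $H^2(P^u,P)=O(u^2)$.*

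The test in part (b) is $CD(Z)$ with $Z_{it}$ a smoothed version of $q_\delta''/q_\delta$, evaluated at the residuals, and $\delta\asymp T^{-1/2}$. Lemma 3.1 and Theorem 3.1 are proved in Appendix B.

## 4. Exact detection boundaries for errors with an edge

Consider the following class, a one-sided case of the singular densities of Ibragimov and Has'minskii (1981).

- **(E$_a$)** $P$ has density $p(x)=x^{a-1}e^{-\psi(x)}\mathbf 1\{x>0\}$, where $\psi\in C^2[0,\infty)$ has bounded first and second derivatives.

The Fisher information is finite for $a>2$, while (R) holds exactly for $a\ge3$. Define
$$\kappa(a)=\begin{cases}\dfrac2a-1+\dfrac1{4a-1},& 1/2<a\le5/4,\\[2mm] \dfrac2a-\dfrac34,&5/4\le a\le2,\\[2mm] \dfrac{3-a}4,&2\le a<3.\end{cases}$$

**Theorem 4.1.** *Assume (A1)–(A3), the SIM-L scheme and (E$_a$) with $1/2<a<3$. Let $h_n$ be bounded and the effects $\mu_i$ unknown.*

*(a) If $n^{\kappa(a)}h_n\to0$, then $h_n$ is undetectable, even when $\beta$ is known. For $a\in\{5/4,2\}$ the condition is $n^{\kappa(a)}h_n\sqrt{\log n}\to0$.*

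*(b) If $n^{\kappa(a)}h_n\to\infty$, then $h_n$ is detectable. For $a\ge2$ this holds with $\beta$ unknown. For $a<2$ it holds with $\beta$ known, by a test of level at most $\alpha$ in every sample and for all laws $P_i$.*

**Theorem 4.2.** *In the same setting, let $\mu$ and $\beta$ be known. Then $h_n$ is undetectable if $n^{3/a-1}h_n\to0$, and detectable if $n^{3/a-1}h_n\to\infty$.*

Since $0<\kappa(a)<3/a-1$, the LM boundary, the fixed effects boundary and the known effects boundary are separated by powers of $n$.

The following heuristic explains the three regimes. The edge of a unit can be located only to within $\delta=T^{-1/\min(a,2)}$. About $nT\delta^a$ observations lie that close to their edge. With $\zeta=\theta/\delta$, the factor changes their frequency at date $t$ by a relative amount of order $\zeta^2f_t^2$. Their coincidences in time reveal this when $nT\delta^a\zeta^4\gg\sqrt T$, which gives the last two lines of $\kappa$.

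For $a<5/4$, near ties are more informative. In a fraction $\zeta$ of the units, the two smallest errors are within $\theta$ of each other. For these units the relative change is $\zeta^{2a-1}$, and $\zeta^4$ is replaced by $\zeta^{4a-1}$.

The tests are accordingly $CD(Z)$ with the following transforms.

- For $2\le a<3$, use the transform of Section 3.
- For $5/4\le a<2$, let $Z_{it}=1$ if $y_{it}-x_{it}'\beta$ is the smallest value of unit $i$, and $0$ otherwise.
- For $a<5/4$, let $Z_{it}=\exp(-d_i^2/2\theta^2)$ at the dates of the two smallest values, whose gap is $d_i$, and $0$ otherwise.

Ties are broken at random. The second test counts pairs of units that reach their minimum on the same date. It is a coincidence test of the kind used for testing uniformity (Paninski, 2008).

The main difficulty is part (a). By Theorem 4.2, any argument that reveals $\mu$ gives the wrong exponent. In Appendix C we expand the likelihood of one unit in the factor values. We integrate $\mu$ out of the additive term by Fourier analysis, and control the other terms by an ordering of positive definite kernels.

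## 5. Application to common error laws

The $\chi^2(d)$ law satisfies (E$_a$) with $a=d/2$. For the normal, Student and logistic laws, bounding $H^2$ by the chi-square divergence gives $H^2(S_uP,P)=O(u^4)$. For the Laplace law it gives $O(|u|^3)$.

**Table 5.1.** Order of the smallest detectable $h$.

| Error law | $LM_e$, PET | Best test, fixed effects | Best test, known effects |
|---|---|---|---|
| Normal, $t_7$, logistic, Laplace | 1 | 1 | 1 |
| $\chi^2(d)$, $d\ge6$ | 1 | 1 | 1 |
| $\chi^2(5)$ | 1 | $n^{-1/8}$ | $n^{-1/5}$ |
| $\chi^2(4)$ | 1 | $n^{-1/4}$, within $\sqrt{\log n}$ | $n^{-1/2}$ |
| $\chi^2(3)$, known slope | 1 | $n^{-7/12}$ | $n^{-1}$ |
| Exponential, known slope | 1 | $n^{-4/3}$ | $n^{-2}$ |

The standardised $\chi^2(5)$ law has Fisher information 5. The theory for smooth densities would suggest a fivefold gain over the Gaussian threshold. In fact the gain is unbounded. For $n^{-1/8}\ll h\ll1$, the powers of $LM_e$ and PET tend to their size, while a valid test has power tending to one.

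## 6. Conclusion

The null distribution of the LM statistic is the same for all the error laws considered here, but its rate optimality holds exactly under (R). For errors with an edge, the best tests look for units whose extremes occur at the same dates, and unknown effects slow the attainable rate.

Several questions remain open. Our tests are tuned to $P$ and $h$, although their validity depends on neither. Their critical values are conservative, and we make no claim about power in small samples. A factor $\sqrt{\log n}$ is unresolved at $a=5/4$ and $a=2$. The case $a\le1/2$, and the upper bound with unknown slope for $a<2$, are not covered.

## Appendix A. Proofs for Section 2

Throughout the Appendix, "w.h.p." means with probability tending to one, $N$ is standard normal, and $\mathrm{He}(u)=u^2-1$. The letters $c,C$ denote positive constants that may change from line to line. Note that $|\lambda_i|\le2\theta$.

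**Proof of Proposition 2.1.** Write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. Let $E_1$ and $E_0$ be the $n\times T$ residual matrices with and without the factor. Then $E_1=E_0+\lambda\tilde f'-W$, where $\tilde f$ is the demeaned factor and $W$ is a rank $k$ projection of the array $(\lambda_if_t)$. That array has uncorrelated entries, so $\|W\|_F=O_p(\theta)$ and $\|W\|_*=O_p(\sqrt h)$. Likewise, $E_0$ differs from the demeaned error matrix by $O_p(1)$ in Frobenius norm.

A centred i.i.d. matrix with four moments has norm $O_p(\sqrt T)$ (Yin, Bai and Krishnaiah, 1988). Hence $\|E_0\|=O_p(\sqrt T)$. Sums of nonnegative variables have exponential lower tails, and the row means of $\varepsilon$ converge uniformly. So all rows of $E_0$ have length at least $c\sqrt T$ w.h.p. The same holds for $E_1$, as $\theta\to0$. Moreover,
$$\sum_i\big||E_{1,i}|^2-|E_{0,i}|^2\big|\le\|E_1E_1'-E_0E_0'\|_*=O_p\big(T(\sqrt h+h)\big).$$

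Let $V_1,V_0$ be $E_1,E_0$ with rows normalised to unit length, so that $\hat R=V_1V_1'$. Write $V_1=\check V+B$ with $B=\operatorname{diag}(|E_{1,i}|^{-1})\lambda\tilde f'$. The bounds above give $\|\check V\|=O_p(1)$ and $\|\check V-V_0\|_*=O_p(\sqrt h+h)$. The matrix $B$ has rank one, and $\|B\|^2$ is of exact order $h$ in probability. The case $h\to0$ follows from
$$|\operatorname{tr}(VV')^j-\operatorname{tr}(V_0V_0')^j|\le2j\max(\|V\|,\|V_0\|)^{2j-1}\|V-V_0\|_* .$$
If $h\to\infty$, this inequality for $V=\check V$ and the interlacing of singular values give
$$\operatorname{tr}\hat R^j-\operatorname{tr}\hat R_0^j\ge(\|B\|-\|\check V\|)_+^{2j}-O_p(h)\to\infty.\qquad\square$$

**Proof of Lemma 2.1.** (i) Permute the coordinates of each $Z_i$ independently and uniformly. This preserves the joint law. Given the unpermuted vectors, the products $\langle\tilde Z_i,\tilde Z_j\rangle$, $i<j$, are centred and uncorrelated, with variances $|\tilde Z_i|^2|\tilde Z_j|^2/(T'-1)$. So $U$ has conditional variance at most $2D^2/(T'-1)$. Apply Chebyshev's inequality.

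(ii) Given $f$,
$$EU=n(n-1)|m|^2,\qquad \operatorname{var}U\le4n^3|m|^2\|\Gamma\|_F+2n^2\|\Gamma\|_F^2,\qquad ED\le n\big(\sqrt{T'}\|\Gamma\|_F+|m|^2\big).$$
The claims follow from the inequalities of Chebyshev and Markov. $\square$

## Appendix B. Proof of Theorem 3.1

### B.1. Proof of Lemma 3.1

The ratio $\delta^jq_\delta^{(j)}/q_\delta$ is the conditional mean of a Hermite polynomial in $N$, up to sign, given $\varepsilon+\delta N$. It therefore has all moments, and $J(\delta)\le2\delta^{-4}$.

For $q=q_\delta$, integration by parts gives $\int q'^4/q^3=\frac32\int q'^2q''/q^2$. The Cauchy–Schwarz inequality then yields the standard bounds
$$\int q'^4/q^3\le\tfrac94J(\delta),\qquad \int q'^2/q\le\tfrac32J(\delta)^{1/2}. \tag{B.1}$$

Suppose $P$ has a density, and let $s_u$ be the density of $S_uP$. Then $\delta^2q''=E[\mathrm{He}(N)(s_{\delta N}-q)]$. Since $E(\sqrt{s_{\delta N}}+\sqrt q)^2\le4q$, we get $\delta^4q''^2/q\le4E[\mathrm{He}(N)^2(\sqrt{s_{\delta N}}-\sqrt q)^2]$. Integrating, and using the convexity of $H^2$,
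$$\delta^4J(\delta)\lesssim E\big[(1+N^4)H^2(S_{\delta N}P,P)\big]. \tag{B.2}$$
Under (R), $H^2(q_\delta,P)\le EH^2(S_{\delta N}P,P)\to0$, so $P$ has a density. Then (B.2) gives $J(\delta)\lesssim1/\delta$.

Conversely, let $J(\delta)\lesssim1/\delta$. By the heat equation, $\|\partial_s\sqrt{q_{\sqrt s}}\|_2=J(\sqrt s)^{1/2}/4$. Integrating over $0<s\le\delta^2$ shows that $P$ has a density $p$ and $H(P,q_\delta)\lesssim\delta^{3/2}$. By (B.1),
$$\|(q^{1/2})''\|_2^2+\|(q^{1/4})'\|_4^4\lesssim J(\delta).$$
For $x,y\ge0$ we have $0\le\{(x^2+y^2)/2\}^{1/2}-(x+y)/2\le(\sqrt x-\sqrt y)^2/2$. Apply this to $x,y=q^{1/2}(\cdot\pm u)$ to get $H(S_uq,q)\lesssim u^2J(\delta)^{1/2}$. Taking $\delta=|u|$ gives (R).

The same choice shows that the second difference of $\sqrt p$ with step $u$ has $L^2$ norm $O(|u|^{3/2})$. The squared modulus of the Fourier transform of $\sqrt p$ then has integral $O(\Omega^{-3})$ over $\Omega\le|z|\le2\Omega$. So $(\sqrt p)'\in L^2$, and $H^2(P^u,P)=O(u^2)$. $\square$

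### B.2. The lower bound

**Lemma B.1.** *Let $(U_f)$ and $(V_f)$ be families of densities indexed by a random $f$, with mixtures $\bar U$ and $\bar V$. Then*
$$H^2\big(E[U_f\otimes V_f],\bar U\otimes\bar V\big)\lesssim E\big[H^2(U_f,\bar U)H^2(V_f,\bar V)\big].$$

*Proof.* Let $\Psi(x)=x^2$ for $|x|\le1$ and $\Psi(x)=2|x|-1$ otherwise. This function is convex, $\Psi(rx)\le r^2\Psi(x)$ for $r\ge1$, and $\Psi(x)\asymp(\sqrt{1+x}-1)^2$ for $x\ge-1$. Put $g=U_f/\bar U-1$ and $g'=V_f/\bar V-1$. It suffices to prove that $\Psi(E[gg'])\lesssim E[\Psi(g)\Psi(g')]$ pointwise.

Split $E[gg']$ over the events $\{|g|\le1,|g'|\le1\}$, $\{|g|>1\}$ and $\{|g|\le1<|g'|\}$. On the first, use $\Psi(x)\le x^2$ and Jensen's inequality. For the second, note that $E|g|\le2$. Jensen's inequality with the weight $\frac12|g|\mathbf 1_{|g|>1}$ gives
$$\Psi\big(E[gg'\mathbf 1_{|g|>1}]\big)\le\tfrac12E\big[|g|\mathbf 1_{|g|>1}\Psi(2g')\big]\le2E[\Psi(g)\Psi(g')].$$
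The third event is treated in the same way, with $g$ and $g'$ exchanged. $\square$

**Proposition B.1.** *Let $P$ have a density and let $\theta\to0$. Suppose that for all $u$,*
$$H^2(P^{\theta u},P)\le\omega_1(1+u^2),\qquad H^2(S_{\theta u}P,P)\le\omega_2(1+u^4),$$
*where $n\omega_1\to0$ and $n^{3/2}\omega_2\to0$. Then $h_n$ is undetectable with $\mu$ and $\beta$ known.*

*Proof.* Condition on $s_i=|\lambda_i|$. We show that the law $\mathbb A$ of $(\nu_{it})$ is within $o(1)$ in total variation of the null law with $P_i=P*N(0,s_i^2)$, uniformly in $(s_i)$. Let $\mathbb B$ be the law under which, given $f$, the $\nu_{it}$ are independent with laws $S_{s_if_t}P$.

*Step 1: $\mathbb A$ is close to $\mathbb B$.* By symmetry, $\mathbb A$ is generated by the shifts $\sigma_i\sigma_t's_if_t$, with independent random signs $\sigma_i,\sigma'_t$. Regard $f$ as observed, which can only increase the distance. The likelihood ratio is then
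$$E_{\sigma,\sigma'}\prod_{i,t}(1+\sigma_i\sigma_t'r_{it}),\qquad r_{it}=\frac{p_+-p_-}{p_++p_-}(\nu_{it}),$$
where $p_\pm$ are the densities of $P^{\pm s_if_t}$.

Under $\mathbb B$, given $f$, the $r_{it}$ are independent and centred. Their variances $v_{it}$ are at most $\min\{1,H^2(p_+,p_-)\}\le w(f_t)$, where $w(u)=\min\{1,16\omega_1(1+u^2)\}$. The second moment of the likelihood ratio is $E\prod(1+\sigma_i\sigma'_tv_{it})$. After averaging over the signs, this is a polynomial in the $v_{it}$ with nonnegative coefficients. With $\Sigma=\sum_i\sigma_i$, it is therefore at most
$$E\big[\{E_f\cosh(w(f_1)\Sigma)\}^T\big]\le E\exp(CT\omega_1^2\Sigma^2)\le(1-2CTn\omega_1^2)^{-1/2}\to1 .$$
The first inequality uses $\omega_1|\Sigma|\le n\omega_1\to0$.

*Step 2: $\mathbb B$ is close to the null.* Under both laws the dates are independent. For a set $I$ of units, let $d(I)$ be the Hellinger distance between the two laws of $(\nu_{i1})_{i\in I}$. By convexity and subadditivity of $H^2$, the $\mathbb B$-law of this block given $f_1$ is within $C|I|\omega_2(1+f_1^4)$ of its mixture, in squared Hellinger distance. For disjoint $I,I'$, Lemma B.1 gives
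$$d(I\cup I')\le C\omega_2\sqrt{|I||I'|}+\{d(I)^2+d(I')^2\}^{1/2}.$$
So $d_j=\max_{|I|\le2^j}d(I)$ satisfies $d_0=0$ and $d_j\le C2^j\omega_2+\sqrt2\,d_{j-1}$. Hence $d_j\lesssim2^j\omega_2$. Over all dates, the squared distance is $O(Tn^2\omega_2^2)\to0$. $\square$

### B.3. The upper bound

**Proposition B.2.** *For each $C_1$ there is $C_0=C_0(P,C_1)$ with the following property. The sequence $h_n$ is detectable if, for some $\delta\to0$ and $J=J(\delta)$,*
$$J(\delta/2)\le C_1J,\qquad\delta\ge C_0\max(\theta,T^{-1/2}),\qquad A:=n^{3/2}\theta^4J\to\infty,\qquad hJ^{1/4}\to\infty .$$
*The same holds along subsequences.*

*Proof.* Centre $P$. Put $g_0=q_\delta''/q_\delta$ and $\delta_1^2=(1-\eta)\delta^2$, where $\eta\le1/2$ is a small constant. Define $g=g_0*\phi_{\delta_1}$ and $G(v)=Eg(\varepsilon+v)=\int g_0\,q_{\delta_1}(\cdot-v)$.

*Step 1: bounds on the transform.* Since $\phi_{\delta_1}(x-v)\lesssim\phi_\delta(x)e^{v^2/(2\eta\delta^2)}$, the function $\bar g=(g_0^2*\phi_{\delta_1})^{1/2}$ satisfies
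$$E\bar g(\varepsilon+v)^2\lesssim Je^{Cv^2/\delta^2},\qquad \sup_{|z|\le\delta}|g^{(j)}(y+z)|\lesssim\delta^{-j}\bar g(y)\quad(j\le2). \tag{B.3}$$
The second bound is the Cauchy–Schwarz inequality. That inequality also gives, for positive $w_1,w_2$,
$$\int\frac{(a_1*a_2)^2}{w_1*w_2}\le\int\frac{a_1^2}{w_1}\int\frac{a_2^2}{w_2}.$$
In particular $J(\cdot)$ is nonincreasing. Take $a_1=q''_{\delta/2}$, $w_1=q_{\delta/2}$ and $w_2=\phi_{\sqrt3\delta/2}$. For $2\le j\le4$ and $\delta^2/2\le\sigma^2\le\delta^2$, we obtain
$$\int q_\sigma^{(j)}(\cdot-v)^2/q_\delta\lesssim J\delta^{4-2j}e^{Cv^2/\delta^2},$$
with constants free of $\eta$.

The heat equation and the case $j=4$ give $|G''(0)-J|\le C\eta J$. Fix $\eta$ so that $G''(0)\ge J/2$. By (B.1), $G'(0)^2\le J\int q_{\delta_1}'^2/q_\delta\lesssim J^{3/2}$. Using the cases $j=2,3$ and $\delta J\lesssim J^{3/4}$, we conclude that
$$G''(0)\ge J/2,\qquad|G'''(v)|\lesssim J\delta^{-1}e^{Cv^2/\delta^2},\qquad|G'(v)|\lesssim J^{3/4}e^{Cv^2/\delta^2}. \tag{B.4}$$

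*Step 2: the test.* Let bars on data denote means over $t\le T_0$. For $t>T_0$ put
$$Z_{it}(b)=g(y_{it}-\bar y_i-\mathring x_{it}'b).$$
Let $M=\min\{A^{1/8},(hJ^{1/4})^{1/2},n^{1/8}\}$. Following Berger and Boos (1994), reject if $CD(Z(b))$ rejects for every $b$ with $|b-\hat\beta|\le M/n$.

Under both hypotheses the errors are uncorrelated with bounded variances, so $E|\hat\beta-\beta|^2\lesssim n^{-2}$. Lemma 2.1(i) at $b=\beta$ gives validity. For power, it suffices to prove rejection uniformly over $|b-\beta|\le2M/n$.

*Step 3: power at $b=\beta$.* By (A2), $\max|\varepsilon_{it}|\le T^{2/5}$ w.h.p. Put $e_i=\bar\varepsilon_i$ if $\max_{t\le T_0}|\varepsilon_{it}|\le T^{2/5}$ and $|\bar\varepsilon_i|\le T^{-2/5}$, and $e_i=0$ otherwise. By Bernstein's inequality, $\Pr(|e_i|>x)\le Ce^{-cTx^2}$ for all $x$, and w.h.p. $e_i=\bar\varepsilon_i$ for all $i$. We may thus assume that
$$Z_{it}(\beta)=g(\varepsilon_{it}+v_{it}),\qquad v_{it}=\lambda_iu_t-e_i,\qquad u_t=f_t-\bar f.$$
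Let $w_t=e^{u_t^2/40}$. For large $C_0$,
$$E[e^{Cv_{it}^2/\delta^2}\mid f]\lesssim w_t,\qquad E\big[|v_{it}/\delta|\,e^{Cv_{it}^2/\delta^2}\mid f\big]\lesssim w_t/C_0,$$
with constants free of $C_0$. Also $\sum_t(1+u_t^4)w_t^4\le CT$ w.h.p. Taylor's formula, the symmetry of $\xi_i$ and (B.4) give
$$E[Z_{it}(\beta)\mid f]=EG(-e_i)+\tfrac12\theta^2u_t^2\{G''(0)+O(Jw_t/C_0)\}.$$
The empirical variance of $(u_t^2)$ tends to 2. For large $C_0$ we therefore have $|m|\gtrsim\theta^2J\sqrt T$ w.h.p.

Given $(f,\xi_i,e_i)$, the coordinates of $Z_i$ are independent. The mean of this conditional covariance has Frobenius norm $O_p(\sqrt TJ)$, by (B.3). The remaining part of $\Gamma$ has trace at most
$$\sum_tE[\{G(v_{it})-G(-e_i)\}^2\mid f]=O_p(T\theta^2J^{3/2}).$$
So $n|m|^2/\|\Gamma\|_F$ is at least of order $\min(A,h\sqrt J)\to\infty$, and Lemma 2.1(ii) applies. For $\Lambda=n|m|$ we record that $\Lambda^2\gtrsim An^{3/2}J$ and $\Lambda\gtrsim hJ\sqrt T$ w.h.p.

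*Step 4: uniformity in $b$.* Let $S(b)=\sum_i\tilde Z_i(b)$, so that $U(b)=|S(b)|^2-D(b)$. By (A3), $|\mathring x_{it}'(b-\beta)|\le\delta$ for large $n$. Expand $g$ to second order and write
$$S(b)=S(\beta)+\sum_{l\le k}(b-\beta)_lL_l+\varrho(b),$$
where $L_l$ is the conditional mean, given $f$, of the $l$th linear coefficient. By (A3) and (B.4), $|L_l|=O_p(n\sqrt TJ^{3/4})$.

The term $\varrho(b)$ collects the centred linear part and the quadratic remainder. Use (B.3), $n\delta^2\gtrsim1$ and the independence of units given $f$. Uniformly in $b$, these two parts are $O_p(M\sqrt{TJ})$ and $O_p(M^2\sqrt{TJ})$. In the same way,
$$|D(b)^{1/2}-D(\beta)^{1/2}|=O_p(M\sqrt{TJ}),\qquad D(\beta)=O_p(nTJ),\qquad|S(\beta)|=O_p(\Lambda+\sqrt{nTJ}).$$
Since $L_l$ depends only on $f$ and $n\|\Gamma\|_F=o_p(\Lambda^2)$, we have $\langle S(\beta),L_l\rangle=O_p(\Lambda|L_l|)$. Hence, uniformly in $b$,
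$$U(b)\ge U(\beta)-\Lambda^2\,O_p\Big(\frac M{hJ^{1/4}}+\frac{M^2}{\sqrt A}\Big)=(1-o_p(1))\Lambda^2,$$
while $D(b)/\sqrt T=o_p(\Lambda^2)$. $\square$

### B.4. Main calculations

**Proof of Theorem 3.1.** (a) By Lemma 3.1, Proposition B.1 applies with $\omega_1=C\theta^2$ and $\omega_2=C\theta^3$.

(b) By Lemma 3.1 there is a sequence $\delta\to0$ with $\delta J(\delta)\to\infty$. Halve each $\delta$ as long as $J(\delta/2)>32J(\delta)$. This increases $\delta J(\delta)$, and it stops because $J(\delta)\le2\delta^{-4}$. Now take $T=\lceil C_0^2/\delta^2\rceil$ and $h=(\delta J)^{-1/4}\to0$. Then $A\asymp(\delta J)^{1/2}$ and $hJ^{1/4}=\delta^{-1/4}$, so Proposition B.2 applies. $\square$

## Appendix C. Proofs of Theorems 4.1 and 4.2

Let $F$ be the distribution function of $P$, and now put $w(x)=\min(x,1)^{a-1}$. Condition (E$_a$) gives, for $x>0$,
$$|p'|\lesssim(1+x^{-1})p,\qquad|p''|\lesssim(1+x^{-2})p,\qquad p\lesssim w,\qquad F(x)\asymp\min(x,1)^a. \tag{C.1}$$
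It also gives $p(x')\asymp p(x)$ when $|x'-x|\le\min(x/2,1)$.

Split the Hellinger integral at $x=2|u|$. Bound it by the total mass on the left and by the chi-square divergence on the right. For $a<3$ this gives
$$H^2(S_uP,P)\lesssim|u|^a,\qquad H^2(P^u,P)\lesssim|u|^{2a/3}. \tag{C.2}$$
For $a\ge3$ the same calculation gives (R). For $a<3$, (R) fails because $H^2(S_uP,P)\ge F(|u|)/2$. We put $\gamma=\min(4,4a-1)$.

### C.1. Proof of Theorem 4.2

The two cases are $n^{3/2}\theta^a\to0$ and $n^{3/2}\theta^a\to\infty$. The first follows from (C.2) and Proposition B.1.

In the second, take $Z_{it}=\mathbf 1\{y_{it}-\mu_i-x_{it}'\beta<0\}$. Given $f$, its mean is of order $\min(\theta|f_t|,1)^a$. Compare the dates with $|f_t|\le1$ and those with $|f_t|$ above a large constant. This gives $|m|^2\gtrsim T\theta^{2a}$ w.h.p. Conditioning on $\xi_i$ gives $\|\Gamma\|_F=O_p(\sqrt T\theta^a+T\theta^{2a})$. Lemma 2.1 completes the proof. $\square$

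### C.2. Preliminary lemmas for Theorem 4.1(a)

Let $\delta$ equal $T^{-1/a}$, $(T\log T)^{-1/2}$ or $T^{-1/2}$, according as $a<2$, $a=2$ or $a>2$. Put $\zeta=\theta/\delta$ and $\omega=\delta^a\zeta^\gamma$, with an extra factor $\log(1/\zeta)$ in $\omega$ if $a=5/4$. The hypothesis of part (a) implies
$$n^{3/2}\omega\to0,\qquad\zeta\le n^{-c}. \tag{C.3}$$

Condition each $f_t$ on $|f_t|\le R=4\sqrt{\log n}$. This changes the alternative by $o(1)$ in total variation. Condition also on the $|\lambda_i|$.

Fix a unit with $|\lambda_i|=s\le2\theta$. All bounds below are uniform in $s$, and $sR\le\delta/4$ for large $n$. Let $\tau_v$ denote translation by $v$, and put $\bar p=E\,\tau_{sf_1}p$. We compare the alternative with the null in which this unit has error density $\bar p$.

Give the $\mu_i$ independent uniform priors on $[-L,L]$, and let $L\to\infty$ for fixed $n,T$. The total variation distance between the two mixtures converges to that between the laws of the within-unit differences.

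For a function $B$ on $\mathbb R^T$, put $\mathcal MB(y)=\int B(y+\mu\mathbf 1)\,d\mu$, a function on $\mathbb R^T/\mathbb R\mathbf 1$. The differences of our unit have null density $\bar Q=\mathcal M\bar p^{\otimes T}$. Under the alternative, given $f$, their density is
$$Q_f=\tfrac12\mathcal M\Big(\bigotimes_t\tau_{sf_t}p+\bigotimes_t\tau_{-sf_t}p\Big).$$

Let $\mathcal H=L^2(dx/\bar p)$. In this space $\bar p$ is a unit vector, orthogonal to all functions of integral zero. We use two facts. First, by the Cauchy–Schwarz inequality, $\mathcal M$ is a contraction from $\mathcal H^{\otimes T}$ to $L^2(dy/\bar Q)$. Second, $\mathcal MB$ is unchanged when all coordinates of $B$ are translated by the same amount.

Put $\bar a=\min(a,4/3)$ and $V(\mu)=(\tau_\mu\bar p)^{\otimes(T-1)}$.

**Lemma C.1.** *For $v,v'\in[\delta/2,3\delta]$ and $\mu,\mu'\in[\delta,2\delta]$,*
$$\|\tau_vp-\bar p\|^2\lesssim\frac1T,\qquad\|\tau_vp-\tau_{v'}p\|^2\lesssim\frac1T\Big|\frac{v-v'}\delta\Big|^{2\bar a-1},$$
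$$\|V(\mu)\|\lesssim1,\qquad\|V(\mu)-V(\mu')\|^2\lesssim\Big|\frac{\mu-\mu'}\delta\Big|^{2\bar a-1}.$$

*Proof.* For $x\ge\delta/2$ we have $\bar p\asymp p$. By the choice of $\delta$,
$$\delta^a+\delta^2\int_\delta^\infty(1+x^{-2})p\lesssim1/T.$$
On $x>6\delta$, the first two bounds follow from this and the mean value theorem.

On $x\le6\delta$, the first integral is $O(\delta^a)$, because $a>1/2$. With $d=|v-v'|$, the second is at most a constant times
$$\delta^{1-a}\Big(d^{2a-1}+d^2\int_d^{6\delta}x^{2a-4}dx\Big)\lesssim\delta^a(d/\delta)^{2\bar a-1}.$$

Averaging these bounds over the shift, the function $b_\mu=\tau_\mu\bar p-\bar p$ satisfies $\|b_\mu\|^2\le C/T$ and the same Hölder bound. It is orthogonal to $\bar p$. Hence $\|V(\mu)\|^2\le(1+C/T)^T$, and the orthogonal expansion of the tensor power gives
$$\|V(\mu)-V(\mu')\|^2\le\sum_{j\ge1}\binom Tj j^2(C/T)^{j-1}\|b_\mu-b_{\mu'}\|^2\lesssim T\|b_\mu-b_{\mu'}\|^2.\qquad\square$$

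For $|u|\le R$ put $\Delta_u=\tau_{su}p-\bar p$. Let $\varphi_t(u)$ be $\mathcal M$ applied to the tensor with $(\Delta_u+\Delta_{-u})/2$ in position $t$ and $\bar p$ elsewhere.

**Lemma C.2.** *In $L^2(dy/\bar Q)$ we have $\|\varphi_1(u)\|^2\lesssim\omega(1+u^4)$.*

*Proof.* Write $(\Delta_u+\Delta_{-u})/2=p*\pi$. The signed measure $\pi$ is symmetric, has mass zero, and is supported in $[-\delta/4,\delta/4]$. It satisfies
$$\int x^2d|\pi|\lesssim\theta^2(1+u^2),\qquad|\hat\pi(z)|\lesssim(1+u^2)\min(1,\theta^2z^2).$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $p^\flat=p\,\chi(\cdot/\delta)$ and $p^\sharp=p-p^\flat$. Let $\rho$ be a fixed smooth probability density supported in $[1,2]$, rescaled to $[\delta,2\delta]$. By translation invariance,
$$\varphi_1(u)=\mathcal M\int\rho(\mu)\,\tau_\mu\{(p^\flat+p^\sharp)*\pi\}\otimes V(\mu)\,d\mu .$$
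We bound the two parts of the integral in $\mathcal H^{\otimes T}$.

By Taylor's formula, (C.1) and Lemma C.1, the $p^\sharp$ part has squared norm at most
$$C\theta^4(1+u^4)\int_{\delta/2}^\infty(1+x^{-4})p\lesssim\delta^a\zeta^4(1+u^4).$$

As a function of its first coordinate, the $p^\flat$ part is the vector-valued convolution $p^\flat*\pi*(\rho V)$. It is supported in $[\delta/2,5\delta]$, where $1/\bar p\lesssim\delta^{1-a}$. By Plancherel's theorem, its squared norm is at most
$$C\delta^{1-a}\int|\widehat{p^\flat}(z)|^2\,|\hat\pi(z)|^2\,\|\widehat{\rho V}(z)\|^2dz. \tag{C.4}$$

For $d\lesssim\delta$, the second difference of $p^\flat$ with step $d$ has $L^1$ norm
$$O\Big(d^a+d^2\int_d^{C\delta}x^{a-3}dx\Big)=O\big(\delta^a(d/\delta)^{\bar a}\big).$$
Taking $d=1/|z|$, and using $\|p^\flat\|_1\lesssim\delta^a$ for small $z$, we get $|\widehat{p^\flat}(z)|\lesssim\delta^a(1+\delta|z|)^{-\bar a}$.

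By Lemma C.1, $\rho V$ has squared $L^2$ norm $O(1/\delta)$. Its first difference with step $d\le\delta$ has squared $L^2$ norm $O(\delta^{-1}(d/\delta)^{2\bar a-1})$. So $\|\widehat{\rho V}\|^2$ has integral $O(\delta^{-1}2^{-j(2\bar a-1)})$ over $2^j\le\delta|z|\le2^{j+1}$. Therefore (C.4) is at most
$$C\delta^a(1+u^4)\sum_{j\ge0}\min(1,2^j\zeta)^4\,2^{-j(4\bar a-1)}\lesssim\omega(1+u^4).\qquad\square$$

### C.3. Main calculations: proof of Theorem 4.1(a)

Let $f'$ be an independent copy of $f$, and put $K(f,f')=\langle Q_f-\bar Q,Q_{f'}-\bar Q\rangle$ in $L^2(dy/\bar Q)$. The likelihood ratio of the differenced panel has second moment $E\prod_i(1+K_i)$, where $K_i$ is the kernel of unit $i$. By Hölder's inequality, it suffices to show that $Ee^{nK}\le1+o(1)$, uniformly in $s$.

Write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. If $0\preceq K\preceq K'$, Schur's product theorem gives $K^j\preceq K'^j$ for all $j$. Hence $Ee^{nK}\le Ee^{nK'}$. Also, the Gram kernel of a sum of three maps is dominated by three times the sum of their Gram kernels.

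Expanding the tensor products gives
$$Q_f-\bar Q=\sum_t\varphi_t(f_t)+\tfrac12\Xi(f)+\tfrac12\Xi(-f),\qquad\Xi(f)=\mathcal M\sum_{|I|\ge2}\ \bigotimes_{t\in I}\Delta_{f_t}\bigotimes_{t\notin I}\bar p .$$
Put $\ell(u,u')=\langle\tau_\delta\Delta_u,\tau_\delta\Delta_{u'}\rangle_{\mathcal H}$. This kernel has mean zero in each argument. By Lemma C.1 and (C.3), $|\ell|\le\eta/T$, where $\eta=C(R\zeta)^{2\bar a-1}\to0$.

*The higher-order terms.* Define an operator $\mathcal A$ on $\mathcal H$ by $\mathcal A\bar p=\tau_\delta\bar p$ and $\mathcal Av=v/\sqrt2$ for $v\perp\bar p$. Then $\|\mathcal A\|^2\le1+2\|b_\delta\|^2$, so $\|\mathcal A^{\otimes T}\|\le C$. By translation invariance, $\Xi(f)$ is the image under $\mathcal M\mathcal A^{\otimes T}$ of the orthogonal sum
$$\sum_{|I|\ge2}\ \bigotimes_{t\in I}\sqrt2\,\tau_\delta\Delta_{f_t}\bigotimes_{t\notin I}\bar p.$$
Its Gram kernel is therefore dominated by $CX_3$, where
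$$X_3=\prod_t\{1+2\ell(f_t,f_t')\}-1-Y,\qquad Y=2\sum_t\ell(f_t,f'_t).$$

*The additive term.* Let $k_1(u,u')=\langle\varphi_1(u),\varphi_1(u')\rangle$ and $k_2(u,u')=\langle\varphi_1(u),\varphi_2(u')\rangle$. By exchangeability, $k_0=k_1+(T-1)k_2$ is the Gram kernel of $T^{-1/2}\sum_t\varphi_t(u)$. The operator $\mathcal A$ gives $0\preceq k_0\preceq C\ell_e$, where $\ell_e$ is the Gram kernel of $\tau_\delta(\Delta_u+\Delta_{-u})/2$. The Gram kernel of $\sum_t\varphi_t(f_t)$ is
$$\sum_t(k_1-k_2)(f_t,f'_t)+\sum_{t,r}k_2(f_t,f_r').$$
Since $k_1-k_2\preceq2k_1$ and $k_2\preceq k_0/(T-1)$, it is dominated by $2X_1+CX_2$, where
$$X_1=\sum_tk_1(f_t,f_t'),\qquad X_2=\frac1T\sum_{t,r}\ell_e(f_t,f_r').$$

By Hölder's inequality and the symmetry of $f$, it remains to show that $Ee^{CnX_j}\le1+o(1)$ for $j=1,2,3$ and every fixed $C$.

*The term $X_1$.* Its summands are independent and centred. By Lemma C.2 they are bounded by $C\omega(1+f_t^2)(1+f_t'^2)=o(1/n)$. So $Ee^{CnX_1}\le\exp(Cn^2T\omega^2)\to1$, by (C.3).

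*The term $X_2$.* Write $X_2=\langle W,W'\rangle/T$, where $W$ is a sum of $T$ independent centred vectors of norm at most $\sqrt{\eta/T}$, and $W'$ is an independent copy. Hoeffding's lemma gives $Ee^{CnX_2}\le E\exp(C\eta\|W'\|^2)$. The bounded differences inequality gives $\Pr(\|W'\|>\sqrt\eta+x)\le e^{-x^2/(2\eta)}$. So the expectation tends to one.

*The term $X_3$.* Since $|Y|\le2\eta$, we have $X_3\le e^Y-1-Y\le Y^2$. The variable $Y$ is sub-Gaussian with variance proxy $4\eta^2/T$. So $Ee^{CnY^2}\to1$. $\square$

### C.4. Proof of Theorem 4.1(b)

**The case $2\le a<3$.** By (B.2) and (C.2), $J(\delta)\lesssim\delta^{a-4}$. On $[-3\delta,-2\delta]$ we have $q_\delta''/q_\delta\ge3\delta^{-2}$, and this interval has $q_\delta$-mass at least $c\delta^a$. So $J(\delta)\asymp\delta^{a-4}$ for small $\delta$. Take $\delta$ to be a large multiple of $T^{-1/2}$. Then
$$A\asymp(n^{\kappa(a)}h)^2,\qquad hJ^{1/4}\asymp n^{\kappa(a)}h\cdot n^{(a-2)/8},$$
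and Proposition B.2 applies.

**The case $a<2$.** Apply the transforms of Section 4 to the first
$$T'=\min\{T,\lfloor(n^{-1/100}/\theta)^a\rfloor\}$$
dates. They do not depend on $\mu$, and Lemma 2.1(i) gives the level.

Redefine $\delta=T'^{-1/a}$ and $\zeta=\theta/\delta\le n^{-1/100}$. Put $\beta_*=\zeta^2$ if $a\ge5/4$, and $\beta_*=\zeta^{2a}$ otherwise. If $T'=T$, the hypothesis says that $\sqrt n\,\zeta^\gamma\to\infty$. If $T'<T$, then $\zeta\asymp n^{-1/100}$ and $T'\ge n^{1/5}$. In both cases, since $a>1/2$,
$$n\zeta^\gamma/\sqrt{T'}\to\infty,\qquad \beta_*\sqrt{T'}/\log n\to\infty. \tag{C.5}$$

Drop the unit index, and put
$$\pi_t=E[Z_t\mid f],\qquad\pi_+=\sum_t\pi_t\le2,\qquad\Pi=\sum_t\pi_t\,\mathrm{He}(f_t).$$
We prove below that
$$\operatorname{var}\Pi\lesssim(\log n)^2/T',\qquad|E\Pi|\gtrsim \beta_*,\qquad E\pi_+\lesssim \beta_*^2/\zeta^\gamma. \tag{C.6}$$

These bounds suffice. Indeed, $\sum_tm_t\mathrm{He}(f_t)=\Pi+O_p(T'^{-1/2})$. So (C.5), (C.6) and the Cauchy–Schwarz inequality give $|m|\gtrsim \beta_*/\sqrt{T'}$ w.h.p. Since $2\operatorname{diag}(Z)-ZZ'$ is positive semidefinite, $\|\Gamma\|_F\le2|m|+2\pi_+/\sqrt{T'}$. By (C.5), $n|m|^2/\|\Gamma\|_F\to\infty$ in probability, and Lemma 2.1(ii) applies.

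*The variance.* Suppose that $\max_t|f_t|\le R$, so that all shifts are at most $\delta$ in absolute value. If date $t$ is among the two lowest, at most one other $\varepsilon_r$ lies below $\varepsilon_t-2\delta$. We have $F(4\delta)\lesssim1/T'$, and $F(x-2\delta)\gtrsim F(x)$ for $x\ge4\delta$. So, given $f$, this event has probability at most
$$C/T'+C\int_0^1e^{-cT'v}dv\lesssim1/T'.$$

Resampling $f_t$ changes $\sum_rZ_r\mathrm{He}(f_r)$ only if date $t$ is among the two lowest before or after. It thus changes $\Pi$ by $O(R^2/T')$, except when some factor value exceeds $R$ in absolute value. That event has probability $O(n^{-7})$, and it contributes negligibly because $|\Pi|\le2\max_t|\mathrm{He}(f_t)|$. The Efron–Stein inequality gives the first bound in (C.6).

For the other two bounds, condition on $s=|\lambda|$. The $\nu_t$ are then i.i.d. with density $\bar p=p*\phi_s$ and survival function $\bar S$. We have $1-\bar S(x)\asymp x^a$ for $\theta\le x\le1$, and
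$$E[\mathrm{He}(f_1)\mid\nu_1]=s^2(\bar p''/\bar p)(\nu_1).$$

*The mean for $a\ge5/4$.* Here $\pi_+=1=\beta_*^2/\zeta^\gamma$. Two integrations by parts give
$$E[Z_1\mathrm{He}(f_1)\mid s]=s^2\int\bar p''\bar S^{T'-1}=\tfrac12s^2(T'-1)(T'-2)\int\bar p^3\bar S^{T'-3}.$$
On $[\delta,2\delta]$ we have $\bar p\gtrsim\delta^{a-1}$ and $\bar S^{T'}\gtrsim1$. So $E\Pi\gtrsim\theta^2T'^3\delta^{3a-2}=\zeta^2$.

*The mean for $a<5/4$.* Let $\mathcal K(x)=e^{-x^2/2\theta^2}=\sqrt{2\pi}\,\theta\phi_\theta(x)$. Then
$$E\Pi=T'(T'-1)\,E\big[\mathrm{He}(f_1)\,\mathcal K(\nu_1-\nu_2)\,\bar S(\nu_1\vee\nu_2)^{T'-2}\big]. \tag{C.7}$$
By (C.1), for $\sigma\asymp\theta$ and all real $x$,
$$(p*\phi_\sigma)(x)\lesssim w(x\vee\theta). \tag{C.8}$$

First replace $\bar S^{T'-2}$ by 1 in (C.7). Given $s$, the expectation becomes
$$-\sqrt{2\pi}\,\theta s^2\,\|(p*\phi_\sigma)'\|_2^2,\qquad\sigma^2=s^2+\theta^2/2.$$
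For $x\in[-\theta,0]$, the integrand defining $(p*\phi_\sigma)'(x)$ is nonnegative, and the integral is at least $c\theta^{a-2}$. After averaging over $s$, this main term is at most $-c\theta^{2a}$.

To bound the replacement error, split the density of $\varepsilon_1$ as $p^\flat+p^\sharp$, as in Lemma C.2 but at scale $r=\theta\log n$. For $p^\sharp$, integrating out $f_1$ produces $s^2(p^\sharp)''*\phi_s$. By (C.1) and (C.8), its contribution is at most
$$C\theta^3\int_r^\infty(1+x^{-2})\,p\,w\lesssim\theta^3r^{2a-3}=o(\theta^{2a}).$$

For $p^\flat$, discard the events $|f_1|\vee|f_2|>\log n$ and $|\nu_1-\nu_2|>r$. The cost is smaller than any power of $n$, while $\theta\ge n^{-3}$. On what remains, $\varepsilon_1,\varepsilon_2,\nu_1,\nu_2\le7r$. The contribution is then at most
$$C(\log n)^2r^{2a}\,T'r^a=C\theta^{2a}\zeta^a(\log n)^{2+3a}=o(\theta^{2a}).$$
Hence $|E\Pi|\gtrsim T'^2\theta^{2a}=\zeta^{2a}$.

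Finally, by (C.8),
$$E\pi_+\lesssim T'^2\theta\,E\big[w(\nu_1\vee\theta)\bar S(\nu_1)^{T'-2}\big].$$
Split the range of $\nu_1$ at the points $x=2^j\theta$, $j\ge0$. The last expectation is at most a constant times
$$\theta^{2a-1}+\sum_{x=2^j\theta\le1}x^{2a-1}e^{-cT'x^a}+e^{-cT'}\lesssim\delta^{2a-1}.$$
So $E\pi_+\lesssim\zeta=\beta_*^2/\zeta^\gamma$. This proves (C.6) and the theorem. $\square$
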